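# DEGREES OF FREEDOM AND THE SHARP KNOT THRESHOLD FOR ADDITIVE PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* When an additive partial linear model is fitted with a number of knots proportional to the sample size $n$, the spline design is singular, and the behavior of the estimator depends on its rank. We determine that rank to first order. Consider arbitrary nonrandom bases in $K$ covariates whose joint density, relative to a product law, is at most $\Lambda$. Up to an expected error of $14\Lambda Kn^{5/6}$, the residual degrees of freedom are given by a variational formula that involves the bases only through $K$ one-covariate problems. For splines with equally spaced knots and fixed $K\ge2$, the limit is explicit and yields a critical number of knots per observation. Above it, for bounded design densities and degree at least one, the splines interpolate the data with probability tending to one. Below it, the estimator of the linear coefficients is root-$n$ consistent and, after studentization, asymptotically normal, and SCAD has a local oracle property. These conclusions require moment and nondegeneracy conditions, an additive $E(\boldsymbol X\mid\boldsymbol Z)$, and Hölder smoothness above $1/4$. The range covered always includes models with more coefficients than observations. If $\mathrm{Var}(\boldsymbol X\mid\boldsymbol Z)$ is constant, we obtain the exact variance inflation. We also treat knots at sample quantiles and multiway fixed effects.

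*Key words and phrases:* Degrees of freedom, fixed effects, Hopf formula, phase transition, regression spline, SCAD.

## 1. Introduction

An additive partial linear model (APLM) lets some covariates act linearly and gives each of the others its own unknown function. Its appeal rests on the principle of Stone (1985) that a sum of $K$ univariate functions is about as easy to handle as one. Replacing each function by a spline turns the model into a linear regression, and the main remaining decision is the number $J_n$ of knots.

Liu, Wang and Liang (2011) established asymptotic normality of this estimator for $J_n\ll n^{1/3}$, together with the oracle property of the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). The general theory of series estimators goes further. Donald and Newey (1994) allowed $o(n)$ terms. Cattaneo, Jansson and Newey (2018) allowed a design of rank $an$ with $a<1$, and found that in the homoscedastic case the variance is multiplied by $1/(1-a)$.

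These results do not say how many knots an APLM can bear, or what they cost, because the rank of an additive design is not its number of columns. Some knot intervals are empty, and splines in different covariates can cancel at the data points. The difficulty is familiar for step functions, that is, for fixed effects. With two factors the rank can be read from the connected components of a graph, but this rule fails for three or more (Gaure (2013)).

Asymptotic ranks are known for several ensembles of sparse random matrices. Dubois and Mandler (2002) and Pittel and Sorkin (2016) found the threshold for random linear equations modulo two, and Ayre et al. (2020) treated other finite fields. Bordenave, Lelarge and Salez (2011) studied locally tree-like graphs, and Coja-Oghlan et al. (2023) obtained the rank for prescribed row and column degrees over any field. Closest to splines is the work of Walzer (2018), who found the load thresholds of a matching problem with uniformly placed overlapping windows. Each of these results concerns a particular sparse structure.

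In this paper we prove one formula for the rank of every additive design with nonrandom bases, provided the covariates have a bounded density relative to a product law. The bases need not be sparse or local, and the error bound does not depend on them. The formula reduces the $K$-variate problem to $K$ univariate ones, and for splines we solve the univariate problem in closed form. Under the conditions of Section 2, this gives the sharp limit on the number of equally spaced knots and the variance of the estimator up to that limit.

The proof combines several known ideas. Concavity of the expected rank of a Poisson sample is due to Dughmi, Roughgarden and Yan (2011). Adding a few direct observations to remove short linear relations is the pinning method of Montanari (2008) and Coja-Oghlan et al. (2023). We use an adaptive interpolation path, as in Barbier and Macris (2019), and we use convexity to reach a formula of Hopf type, as in Chen, Mourrat and Xia (2022). The Maxwell construction of Méasson, Montanari and Urbanke (2008) is a precursor of such formulas in coding theory.

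Section 2 states the results. Section 3 evaluates the spline formula in examples, and Section 4 applies the general formula to fixed effects. Section 5 discusses limitations. The Appendix contains the regularity conditions and the proofs.

## 2. Degrees of Freedom, Estimation and Variable Selection

Let $(\boldsymbol X_i,\boldsymbol Z_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\boldsymbol X,\boldsymbol Z,Y)$, where

$$Y=\boldsymbol X^{\mathrm T}\boldsymbol\beta_0+\sum_{k=1}^K g_k(Z_k)+\varepsilon,\qquad \boldsymbol\beta_0\in\mathbb R^d. \tag{2.1}$$

Let $b_k$ be a finite vector of basis functions for $g_k$. Let $\mathbf B$ be the matrix whose $i$th row concatenates $b_1(Z_{i1}),\ldots,b_K(Z_{iK})$, and let $\mathbf M$ project onto the orthogonal complement of its column space. With $\mathbf X$ and $\mathbf Y$ the stacked observations, put

$$m_n=n-\operatorname{rank}\mathbf B,\qquad \mathbf G=\mathbf X^{\mathrm T}\mathbf M\mathbf X,\qquad \widehat{\boldsymbol\beta}=\mathbf G^{-1}\mathbf X^{\mathrm T}\mathbf M\mathbf Y .$$

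Thus $m_n$ is the number of residual degrees of freedom left by the additive part. If $m_n=0$, every value of $\boldsymbol\beta$ fits the data perfectly.

### 2.1. General additive bases

Here $Z_k$ takes values in an arbitrary probability space with measure $\mu_k$, and $b_k$ is any nonrandom measurable map. Write $\mu=\mu_1\otimes\cdots\otimes\mu_K$, and $\langle x,y\rangle=\int xy\,d\mu_k$ for functions on the $k$th space.

For a bounded function $x\ge0$, draw a Poisson sample $\mathcal S$ with intensity $nx\,d\mu_k$. Its normalized residual degrees of freedom, when only the $k$th basis is fitted, are

$$\psi_k(x)=n^{-1}E\big[\,|\mathcal S|-\operatorname{rank}\{b_k(z):z\in\mathcal S\}\big].$$

Let $\psi_k^*(y)=\sup_{x\ge0}\{\langle x,y\rangle-\psi_k(x)\}$. For measurable functions $y_1,\ldots,y_K$ with values in $[0,1]$, put $H(y)=E\prod_k y_k(Z_k)$, and define

$$\nu_n=\sup_y\Big\{H(y)-\sum_{k=1}^K\psi_k^*(y_k)\Big\}. \tag{2.2}$$

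**Theorem 1.** *Suppose that $\boldsymbol Z$ has a density $f\le\Lambda$ with respect to $\mu$. Then, for all $n$, $K$ and $b_1,\ldots,b_K$,*

$$E\,|m_n/n-\nu_n|\le 14\,\Lambda K\,n^{-1/6}.$$

*The same bound holds if the bases take values, and ranks are computed, in a finite field.*

Every ingredient may depend on $n$. In the proof, a nearly optimal $y_k(z)$ is the probability that the $k$th component is estimable at $z$, once a vanishing fraction of direct observations of the components has been added.

### 2.2. Spline approximation

For the rest of Section 2, $K\ge2$ is fixed and $\boldsymbol Z$ has a fixed Lebesgue density $f$ on $[0,1]^K$. Each $b_k$ is the B-spline basis of degree $\varrho\ge0$ with $J_n$ simple interior knots. For $u\ge0$ and $0\le y\le1$, define

$$\Omega(u)=\sum_{j=1}^{\varrho+1}\frac{(-ju)^{\varrho+1-j}}{(\varrho+1-j)!}\,e^{ju},\qquad \varphi(u)=u-1+\frac1{\Omega(u)},\qquad \varphi^*(y)=\sup_{u\ge0}\{uy-\varphi(u)\}.$$

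For example, $\Omega(u)=e^u$ for step functions and $\Omega(u)=e^{2u}-ue^u$ for linear splines. Let

$$\nu(\kappa)=\sup_y\Big\{H(y)-\kappa\sum_{k=1}^K\int_0^1\varphi^*(y_k(z))\,dz\Big\},\qquad \kappa^*=\sup_{y\ne0}\frac{H(y)}{\sum_k\int_0^1\varphi^*(y_k(z))\,dz}. \tag{2.3}$$

**Theorem 2.** *Suppose that the knots are equally spaced and $J_n/n\to\kappa\in(0,\infty)$.*

(a) *$E|m_n/n-\nu(\kappa)|\to0$.*

(b) *$\nu(\kappa)>0$ if and only if $\kappa<\kappa^*$. Moreover, $1/K<\kappa^*\le\sup f$.*

(c) *If $f$ is bounded, $(K,\varrho)\ne(2,0)$, and $\kappa>\kappa^*$, then $P(m_n=0)\to1$.*

Counting parameters would put the threshold at $1/K$. By (b), this is always too small for equally spaced knots. The count becomes correct when the knots follow the sample. We call the knots *sample quantiles* if, for each $k$, they are functions of the order statistics of $Z_{1k},\ldots,Z_{nk}$, avoid the data points, and leave $\lfloor n/(J_n+1)\rfloor$ or $\lceil n/(J_n+1)\rceil$ observations in each interval.

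**Theorem 3.** *Suppose that $f$ is continuous on $(0,1)^K$, the knots are sample quantiles, and $J_n/n\to\kappa\in(0,1)$. Then $E|m_n/n-(1-K\kappa)_+|\to0$.*

### 2.3. Estimation and SCAD variable selection

Let $d$ be fixed. Write $\nu$ for the limit of $m_n/n$ in the setting of Theorem 2(a) or of Theorem 3. Once this limit is known, the next result follows by the type of argument used by Cattaneo, Jansson and Newey (2018).

**Theorem 4.** *Assume either setting and conditions* (C1)–(C3) *of the Appendix.*

(a) *If $\nu>0$, then $\widehat{\boldsymbol\beta}$ exists with probability tending to one and is root-$n$ consistent. With $\widehat\sigma^2=\|\mathbf M(\mathbf Y-\mathbf X\widehat{\boldsymbol\beta})\|^2/(m_n-d)$,*

$$\widehat\sigma^{-1}\mathbf G^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\xrightarrow{D}N(\mathbf 0,\mathbf I).$$

*If also $\mathrm{Var}(\boldsymbol X\mid\boldsymbol Z)=\mathbf D$ is constant, then*

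$$\sqrt n\,(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\xrightarrow{D}N\big(\mathbf 0,\ \nu^{-1}\sigma^2\mathbf D^{-1}\big).$$

(b) *If $\nu=0$, then $\mathbf G/n\to\mathbf 0$ in probability.*

When $\mathbf D$ is constant, $\nu$ is therefore the efficiency relative to the estimator of Liu, Wang and Liang (2011).

For variable selection, profile out the splines and consider

$$\mathcal L(\boldsymbol\beta)=\tfrac12\|\mathbf M(\mathbf Y-\mathbf X\boldsymbol\beta)\|^2+n\sum_{j=1}^dp_{\lambda_n}(|\beta_j|).$$

Here $p_\lambda$ is the SCAD penalty, which equals $\lambda t$ for $t\le\lambda$ and is constant for $t\ge3.7\lambda$. The oracle estimator is least squares with the zero coordinates of $\boldsymbol\beta_0$ held at zero.

**Theorem 5.** *Assume the conditions of Theorem 4, with $\nu>0$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. With probability tending to one, the oracle estimator is a local minimizer of $\mathcal L$. Its free coordinates satisfy Theorem 4*(a) *for the true submodel.*

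## 3. Numerical Illustrations

Suppose first that every marginal of $f$ is uniform. Since $\prod_ky_k\le K^{-1}\sum_ky_k^K$, equal constant functions are optimal in (2.3). Hence, whatever the dependence among the covariates,

$$\nu(\kappa)=\max_{0\le y\le1}\{y^K-K\kappa\varphi^*(y)\},\qquad \frac1{K\kappa^*}=\inf_{0<y\le1}\frac{\varphi^*(y)}{y^K}. \tag{3.1}$$

Table 1. The critical number $1/(K\kappa^*)$ of observations per spline coefficient, evaluated from (3.1).

| | $\varrho=0$ | $\varrho=1$ | $\varrho=2$ | $\varrho=3$ |
|---|---|---|---|---|
| $K=2$ | 0.5 | 0.9650 | 0.9944 | 0.9990 |
| $K=3$ | 0.9179 | 0.9969 | 0.9998 | 0.99999 |

The first column contains the giant component threshold and the threshold of Dubois and Mandler (2002). The other entries agree with the matching thresholds of Walzer (2018).

For cubic splines and uniform marginals, counting parameters is thus nearly right. For other designs it can be far off, and dependence matters. Take $K=2$, $\varrho=3$ and $\kappa=1$, so that there are about $2n$ spline coefficients, and let $A=[0,0.05]$.

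If $f$ spreads mass $1/2$ uniformly on each of $A\times A$ and $A^c\times A^c$, the choice $y_1=y_2=1_A$ gives $\nu\ge0.4$. The variance inflation in Theorem 4 is then at most $2.5$.

If the two halves of the mass lie instead on $A\times A^c$ and $A^c\times A$, the marginals are unchanged. Now $H(y)\le\sum_k\int_{A^c}y_k/1.9$, so $\nu\le1.9\,\varphi(1/1.9)<0.006$.

## 4. Multiway Fixed Effects

Let each $Z_k$ be a factor with finitely many levels, all of positive probability, and let $b_k$ be its vector of indicators. The numbers of levels and their frequencies are otherwise arbitrary.

**Corollary 1.** *Suppose that $P(\boldsymbol Z=\boldsymbol j)\le\Lambda\prod_kP(Z_k=j_k)$ for every cell $\boldsymbol j=(j_1,\ldots,j_K)$. Then $m_n$ differs, in expected absolute value, by at most $14\Lambda Kn^{5/6}$ from*

$$\max_{0\le y_{kj}\le1}\Big[n\sum_{\boldsymbol j}P(\boldsymbol Z=\boldsymbol j)\prod_{k}y_{kj_k}-\sum_{k,j}\big\{y_{kj}+(1-y_{kj})\log(1-y_{kj})\big\}\Big].$$

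To see this, apply Theorem 1 with $\mu_k$ the law of $Z_k$. A level observed a Poisson number of times with mean $u$ contributes $u-1+e^{-u}$ to $n\psi_k$. The conjugate of this function is $y+(1-y)\log(1-y)$.

## 5. Discussion

Formula (2.2) is a dimensionality reduction principle for degrees of freedom. Each basis enters through its own one-covariate problem, and the joint distribution enters only through $H$.

Some restriction on dependence is needed. If $Z_1=Z_2$ and $b_1=b_2$, the second basis adds no rank at all. Interaction terms that share a covariate are likewise outside the scope of the results. We do not claim that the exponent $1/6$ is optimal, and we have not described $m_n$ beyond first order at $\kappa=\kappa^*$. When $\mathrm{Var}(\boldsymbol X\mid\boldsymbol Z)$ varies, Theorem 4 gives valid inference but no closed form for the variance, which then involves individual leverages.

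## Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line.

### A.1. Assumptions

These conditions are used only in Theorems 4 and 5. Put $\Gamma(\boldsymbol z)=E(\boldsymbol X\mid\boldsymbol Z=\boldsymbol z)$ and $\widetilde{\boldsymbol X}=\boldsymbol X-\Gamma(\boldsymbol Z)$.

(C1) $\Gamma(\boldsymbol z)=\sum_k\Gamma_k(z_k)$, and all $g_k$ and $\Gamma_k$ are Hölder continuous of some order $r>1/4$.

(C2) $E(\varepsilon\mid\boldsymbol X,\boldsymbol Z)=0$, $E(\varepsilon^2\mid\boldsymbol X,\boldsymbol Z)=\sigma^2>0$, and $E(\varepsilon^4\mid\boldsymbol X,\boldsymbol Z)\le C$.

(C3) $E(\|\widetilde{\boldsymbol X}\|^4\mid\boldsymbol Z)\le C$, and the eigenvalues of $\mathbf D(\boldsymbol Z)=\mathrm{Var}(\boldsymbol X\mid\boldsymbol Z)$ are at least $c$.

### A.2. Technical lemmas

Let $V$ be the direct sum of the $K$ coefficient spaces. Identify $b_k(z)$ with the vector of $V$ that vanishes outside block $k$, so that a row of $\mathbf B$ is $b(\boldsymbol z)=\sum_kb_k(z_k)$. For a finite multiset $\Pi\subset V$, let $\operatorname{def}\Pi=|\Pi|-\dim\operatorname{span}\Pi$. For a finite measure $\alpha$ on $V$, let $\Pi_\alpha$ be a Poisson process with intensity $n\alpha$, and set

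$$F(\alpha)=n^{-1}E\operatorname{def}\Pi_\alpha,\qquad \pi_\alpha(v)=P(v\in\operatorname{span}\Pi_\alpha).$$

Write $D_vT$ for the change in a function $T$ of the configuration when $v$ is added. We use two standard facts (Last and Penrose (2017), Chapters 18 and 20). The Poincaré inequality states that $\mathrm{Var}\,T(\Pi_\alpha)\le n\int E(D_vT)^2\,d\alpha(v)$. The Harris inequality states that increasing events of a Poisson process are nonnegatively correlated.

**Lemma A.1.** *Let $\alpha,\alpha'$ be finite measures, $\gamma=\alpha'-\alpha$, and $\alpha_s=\alpha+s\gamma$. Let $\|\gamma\|$ be the total variation norm.*

(a) *$F(\alpha')-F(\alpha)=\int_0^1\!\int\pi_{\alpha_s}\,d\gamma\,ds$.*

(b) *$\pi_\alpha(v)$ is nondecreasing in $\alpha$, and $|\pi_{\alpha'}(v)-\pi_\alpha(v)|\le n\|\gamma\|$.*

(c) *$F(\alpha')\ge F(\alpha)+\int\pi_\alpha\,d\gamma$.*

(d) *$\mathrm{Var}(\operatorname{def}\Pi_\alpha)\le n\alpha(V)$.*

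**Proof.** Suppose that $|T(\Pi)|\le1+|\Pi|$. Differentiating the series $ET(\Pi_{\alpha_s})=e^{-n\alpha_s(V)}\sum_j(n^j/j!)\int T\,d\alpha_s^{\otimes j}$ term by term gives

$$\frac d{ds}ET(\Pi_{\alpha_s})=n\int ED_vT(\Pi_{\alpha_s})\,d\gamma(v). \tag{A.1}$$

With $W=\operatorname{span}\Pi$, we have $D_v\operatorname{def}\Pi=1\{v\in W\}$. This gives (a), and (d) follows from the Poincaré inequality.

Next, $D_w1\{v\in W\}=1\{v\sim w\}$, where $v\sim w$ means that $v,w\notin W$ and that they span the same line in $V/W$. So (A.1) gives (b).

The relation $\sim$ is an equivalence on $V\setminus W$, and only countably many of its classes have positive $|\gamma|$-measure. Therefore

$$\iint1\{v\sim w\}\,d\gamma(v)\,d\gamma(w)=\sum_{\text{classes }\mathcal C}\gamma(\mathcal C)^2\ge0 .$$

Applying (A.1) twice shows that $s\mapsto F(\alpha_s)$ is convex, which gives (c). ∎

Let $P_b$ be the law of $b(\boldsymbol Z)$. For $t\ge0$ and bounded nonnegative $x=(x_1,\ldots,x_K)$, let $\alpha(t,x)$ be $tP_b$ plus the sum over $k$ of the images of $x_k\,d\mu_k$ under $b_k$. The corresponding process contains complete rows $b(\boldsymbol z)$ and *direct observations* $b_k(z)$. Direct observations of different components lie in different blocks, so

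$$F(\alpha(0,x))=\sum_k\psi_k(x_k).$$

Define

$$\Phi(x,y)=H(y)-\sum_k\{\langle x_k,y_k\rangle-\psi_k(x_k)\},$$

so that $\nu_n=\sup_y\inf_x\Phi(x,y)$. In the next two lemmas, $f\le\Lambda$. Necessarily $\Lambda\ge1$.

**Lemma A.2.** *For each $y$ there is an $x$ with $0\le x_k\le\Lambda$ and $F(P_b)\ge\Phi(x,y)$. If $f$ is constant on the cells of a product of finite partitions, each $x_k$ can be taken constant on the parts of the $k$th partition.*

**Proof.** For $[0,1]$-valued functions $q=(q_1,\ldots,q_K)$, let

$$a_k(q)(z_k)=\int f(\boldsymbol z)\prod_{l<k}y_l(z_l)\prod_{l>k}q_l(z_l)\prod_{l\ne k}d\mu_l(z_l).$$

Then $0\le a_k(q)\le\Lambda$, and telescoping the product gives

$$H(q)-H(y)=\sum_k\langle a_k(q),\,q_k-y_k\rangle. \tag{A.2}$$

Put $q_k^{t,x}(z)=\pi_{\alpha(t,x)}(b_k(z))$. If all the $b_k(z_k)$ lie in the span of the process, so does their sum. These $K$ events are increasing, so the Harris inequality gives

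$$\int\pi_{\alpha(t,x)}\,dP_b\ge H(q^{t,x}). \tag{A.3}$$

Consider the differential equation

$$x_k'(s)=a_k(q^{1-s,x(s)}),\qquad x(0)=0,\qquad 0\le s\le1 .$$

By Lemma A.1(b), the right side is Lipschitz in $(s,x)$ for the supremum norm. The Picard iterates take values in $[0,\Lambda]$ and converge to a continuously differentiable solution. If $f$ is constant on product cells, every iterate is constant on the corresponding parts.

Parts (a) and (b) of Lemma A.1 give $|F(\alpha')-F(\alpha)-\int\pi_\alpha\,d\gamma|\le n\|\gamma\|^2$, which justifies the chain rule. Writing $q=q^{1-s,x(s)}$ and using (A.3) and then (A.2),

$$\frac d{ds}F\big(\alpha(1-s,x(s))\big)\le-H(q)+\sum_k\langle a_k(q),q_k\rangle=-H(y)+\sum_k\langle x_k'(s),y_k\rangle .$$

Integration over $[0,1]$ gives $F(P_b)\ge\Phi(x(1),y)$. ∎

**Lemma A.3.** *If $2K\le n^{1/6}$, there are $[0,1]$-valued functions $q=(q_1,\ldots,q_K)$ such that, for every $x$,*

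$$F(P_b)\le\Phi(x,q)+12\Lambda Kn^{-1/6}.$$

**Proof.** Let $\tau=n^{-1/3}$ and $L=\lceil n^{1/6}\rceil$, so that $KL\tau\le2Kn^{-1/6}\le1$. For $0\le j\le L$, let $\alpha_j=\alpha(1,(j\tau,\ldots,j\tau))$.

The numbers $\sum_k\int\pi_{\alpha_j}(b_k(z))\,d\mu_k(z)$ are nondecreasing in $j$ and lie in $[0,K]$. Choose $j<L$ at which the next increment is at most $K/L$. Set

$$q_k(z)=\pi_{\alpha_j}(b_k(z)),\qquad \delta_k=\int\{\pi_{\alpha_{j+1}}(b_k(z))-q_k(z)\}\,d\mu_k(z).$$

Then $\sum_k\delta_k\le Kn^{-1/6}$. Let $\Pi=\Pi_{\alpha_j}$, $W=\operatorname{span}\Pi$ and $I_k(z)=1\{b_k(z)\in W\}$, so that $EI_k=q_k$.

*Step 1: a row is rarely in $W$ unless all its summands are.* Let $\boldsymbol U\sim\mu$ be independent of $\Pi$, and fix $k$. If $b(\boldsymbol U)\in W$ and $b_k(U_k)\notin W$, then adjoining the vectors $b_l(U_l)$, $l\ne k$, brings $b_k(U_k)$ into the span.

The process $\Pi_{\alpha_{j+1}}$ is obtained from $\Pi$ by adding a Poisson$(n\tau)$ number of direct observations of each component. For $l\ne k$, take the first of these to be $b_l(U_l)$ whenever there is one. The enlarged process remains independent of $U_k$. Hence the event above has probability at most $\delta_k+Ke^{-n\tau}$.

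Now sum over $k$, and use $f\le\Lambda$ and $Ke^{-n\tau}\le n^{-1/6}$. This gives

$$\int\pi_{\alpha_j}\,dP_b\le EH(I)+2\Lambda Kn^{-1/6}, \tag{A.4}$$

where $H(I)=\int f\prod_kI_k\,d\mu$ is random through $\Pi$.

*Step 2: averages of $I_k$ concentrate.* Fix a function $0\le h\le1$. Add to $\Pi$ independent direct observations of component $k$ with intensity $n\tau h\,d\mu_k$, and let $\Delta$ be the resulting increase in $\operatorname{def}$.

Each added vector that lies in $W$ contributes one to $\Delta$, and no added vector contributes a negative amount. Together with Lemma A.1(a) and (b), this gives

$$E(\Delta\mid\Pi)\ge n\tau\langle h,I_k\rangle,\qquad E\Delta\le n\tau\{\langle h,q_k\rangle+\delta_k\}.$$

The processes before and after the addition have total intensity at most $2n$. By Lemma A.1(d), the standard deviation of $\Delta$ is at most $2\sqrt{2n}<3\sqrt n$. It follows that

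$$E\langle h,I_k-q_k\rangle_+\le\delta_k+3n^{-1/6}.$$

Since $\langle h,I_k-q_k\rangle$ has mean zero, its expected absolute value is at most twice this bound.

Telescope $H(I)-H(q)$ as in (A.2). In the $k$th term, integrate over $z_k$ first, bound the factors belonging to the other coordinates by one, and take $h=f/\Lambda$ with those coordinates fixed. We obtain

$$E|H(I)-H(q)|\le\Lambda\sum_k(2\delta_k+6n^{-1/6})\le8\Lambda Kn^{-1/6}. \tag{A.5}$$

*Step 3: the tangent inequality.* Lemma A.1(c), with $\alpha=\alpha_j$ and $\alpha'=\alpha(0,x)$, gives

$$\sum_k\psi_k(x_k)\ge F(\alpha_j)-\int\pi_{\alpha_j}\,dP_b+\sum_k\langle x_k,q_k\rangle-KL\tau .$$

Also $F(\alpha_j)\ge F(P_b)$ by Lemma A.1(a). Combining these with (A.4), (A.5) and $KL\tau\le2Kn^{-1/6}$ proves the lemma. ∎

For splines we use the Schoenberg–Whitney theorem in the form given by de Boor (1976). Let $z_1<\cdots<z_s$ avoid the knots, and let $B_{j_1},\ldots,B_{j_s}$ be B-splines with $j_1<\cdots<j_s$. Then the matrix $(B_{j_a}(z_{a'}))$ is nonsingular if and only if $B_{j_a}(z_a)\ne0$ for every $a$.

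We number the B-splines so that those nonzero inside the $j$th knot interval are $B_j,\ldots,B_{j+\varrho}$. An *$R$-step function* is one that is constant on each cell of the grid of mesh $1/R$.

**Lemma A.4.** *We have $\varphi\ge0$ and $0<1/\Omega(u)\le e^{-u}$. In the setting of Theorem 2, with $\mu_k$ Lebesgue measure and $R$ and $C$ fixed,*

$$\psi_k(x)\to\kappa\int_0^1\varphi(x(z)/\kappa)\,dz$$

*uniformly over $R$-step functions $0\le x\le C$.*

**Proof.** By the Schoenberg–Whitney theorem, the rank is the largest size of an order-preserving matching of points to B-splines that do not vanish at them.

Scan the points from left to right. Give each the smallest admissible index exceeding all those already used, and discard the point if there is none. By induction on $a$, the $a$th point accepted and its index come no later than the $a$th point and index of any order-preserving matching. This rule therefore attains the rank.

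Let $N_j$ be the number of points in interval $j$. Let $S_j$ be the number of indices among $j,\ldots,j+\varrho$ in use after that interval has been scanned. These indices form an initial segment, so

$$S_j=\min\{(S_{j-1}-1)_++N_j,\ \varrho+1\},\qquad S_0=0.$$

Index $j\le J_n+1$ is used exactly when $S_j>0$. The rank thus differs from $\#\{j:S_j>0\}$ by at most $\varrho$.

Suppose that the $N_j$ are independent Poisson$(u)$ with $u>0$, and write $e_i=P(N_j=i)$. The chain $S_j$ is irreducible, and its stationary law $\xi$ satisfies

$$\xi_i=\xi_0e_i+\sum_{l=1}^{i+1}\xi_le_{i+1-l},\qquad 0\le i\le\varrho .$$

These equations determine $\xi_1,\ldots,\xi_{\varrho+1}$ from $\xi_0$. Continued to all $i$, they have the formal generating function $\xi_0(1-w)/\{1-we^{u(1-w)}\}$. Its first $\varrho+2$ coefficients sum to one, so

$$\frac1{\xi_0}=[w^{\varrho+1}]\sum_{j\ge0}w^je^{ju(1-w)}=\Omega(u).$$

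This is the classical calculation for a finite queue with constant service times (Brun and Garcia (2000)).

Per interval, the expected rank therefore tends to $1-1/\Omega(u)$, and the expected value of $\operatorname{def}$ tends to $\varphi(u)$. In particular $\varphi\ge0$. Since $S_j=0$ forces $N_j=0$, we have $\xi_0\le e^{-u}$. The case $u=0$ is immediate.

By Lemma A.1(a), $|\psi_k(x)-\psi_k(x')|\le\int|x-x'|$. At a cost of $o(1)$, we may thus take the mean count to be exactly $x/\kappa$ in each knot interval contained in a step of $x$. At most $R$ intervals straddle two steps. The ergodic theorem, applied on each step, gives convergence for each $x$, and the Lipschitz bound makes it uniform. ∎

### A.3. Proof of Theorem 1

Realize $\Pi_{P_b}$ as the first $N$ rows of an infinite sample, with $N\sim\text{Poisson}(n)$ independent of the rows. Then $|m_n-\operatorname{def}\Pi_{P_b}|\le|N-n|$. Together with Lemma A.1(d), this gives

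$$E|m_n/n-F(P_b)|\le2n^{-1/2}. \tag{A.6}$$

If $2K\le n^{1/6}$, Lemmas A.2 and A.3 give

$$\nu_n\le F(P_b)\le\nu_n+12\Lambda Kn^{-1/6},$$

and the theorem follows. Otherwise the claimed bound exceeds one, while $m_n/n$ and $\nu_n$ lie in $[0,1]$. Lemmas A.1–A.3 hold without change over a finite field. ∎

### A.4. Proof of Theorem 2

(a) First let $f$ be an $R$-step density. For any $y$, Lemma A.2 supplies $R$-step functions $x_k\le\sup f$. By Lemma A.4,

$$F(P_b)\ge H(y)-\sum_k\int\{x_ky_k-\kappa\varphi(x_k/\kappa)\}-o(1)\ge H(y)-\kappa\sum_k\int\varphi^*(y_k)-o(1).$$

Hence $\liminf F(P_b)\ge\nu(\kappa)$.

For the upper bound, take $q$ from Lemma A.3 and let $\bar q_k$ be the average of $q_k$ over each step. For $R$-step functions $x$ we have $\Phi(x,q)=\Phi(x,\bar q)$. Fix $A>0$. For $u>A$ and $0\le y\le1$,

$$uy-\varphi(u)=1-\frac1{\Omega(u)}-u(1-y)\le Ay-\varphi(A)+e^{-A}. \tag{A.7}$$

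On each step take $x_k=\kappa u$, where $u$ maximizes $u\bar q_k-\varphi(u)$ over $[0,A]$. Lemmas A.3 and A.4, with (A.7), give

$$F(P_b)\le H(\bar q)-\kappa\sum_k\int\varphi^*(\bar q_k)+K\kappa e^{-A}+o(1).$$

Let $n\to\infty$ and then $A\to\infty$. With (A.6), this proves (a) for step densities.

A general density $f$ is an $L^1$ limit of step densities $f'$. Samples from $f$ and $f'$ can be coupled so that the expected number of differing rows is at most $n\|f-f'\|_1$, and changing one row changes the rank by at most one. The value $\nu(\kappa)$ changes by at most $\|f-f'\|_1$. This proves (a).

(b) Lemma A.4 gives $\varphi(u)\le u^2/2$, so $\varphi^*(y)\ge y^2/2$. The denominator in (2.3) is therefore positive unless $y=0$ almost everywhere, and the equivalence follows from the definitions. Also,

$$H(y)\le(\sup f)\int y_1\int y_2\le(\sup f)\sum_k\int\varphi^*(y_k),$$

so $\kappa^*\le\sup f$.

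For the lower bound take $y_k=1-\eta$, so that $H(y)\ge1-K\eta$. The function $1/\Omega$ is bounded away from zero on $[0,K+1]$. The identity in (A.7), which holds for all $u\ge0$, then gives $\varphi^*(1-\eta)\le1-(K+1)\eta$ for small $\eta>0$. Hence $\kappa^*>1/K$.

(c) Let $\mathcal D$ be the set of rows that lie in the span of the other rows. It is nonempty whenever $m_n>0$. We show that $|\mathcal D|=o_P(n)$, and then that $\mathcal D$ is unlikely to be both small and nonempty.

Keep the knots fixed and extend the sample. Let $\zeta_i$ be the probability that row $i$ is in the span of the preceding rows. By exchangeability, $\zeta_i$ is nondecreasing and $E|\mathcal D|=n\zeta_n$. Choose $\eta>0$ with $\kappa/(1+\eta)>\kappa^*$, and put $n'=\lfloor(1+\eta)n\rfloor$. Part (a), applied with $n'$ rows, gives

$$(n'-n)\zeta_n\le\sum_{i\le n'}\zeta_i=o(n).$$

Thus $|\mathcal D|=o_P(n)$.

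Every linear relation among the rows is supported on $\mathcal D$. Fix $k$, sort the $k$th coordinates of the rows in $\mathcal D$, and begin a new cluster whenever the interval index jumps by more than $\varrho$. Different clusters use disjoint sets of B-splines, so the vectors $b_k$ in each cluster are linearly dependent.

The spline space contains all polynomials of degree $\varrho$, so up to $\varrho+1$ distinct points give independent vectors. Almost surely, then, each cluster has at least $\varrho+2$ points. If $|\mathcal D|=s$, there are at most $s/(\varrho+2)$ clusters in every coordinate.

A sorted sequence of $s$ interval indices is determined by the first index of each cluster and by $s-1$ symbols from $\{0,\ldots,\varrho,\text{new cluster}\}$. For $s\le J_n$ independent uniform points, the probability of at most $s/(\varrho+2)$ clusters is therefore bounded by

$$\frac{s!\,(\varrho+2)^s}{(J_n+1)^s}\sum_{l\le s/(\varrho+2)}\binom{J_n+1}{l}\le\Big\{C\Big(\frac sn\Big)^{(\varrho+1)/(\varrho+2)}\Big\}^s .$$

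Raise this to the power $K$ for the $K$ coordinates. Then multiply by $(\sup f)^s$ for the change of measure, and by $\binom ns\le(en/s)^s$ for the choice of rows. The result is

$$P(|\mathcal D|=s)\le\{C(s/n)^\theta\}^s,\qquad \theta=\frac{K(\varrho+1)}{\varrho+2}-1 .$$

Here $\theta>0$ because $(K,\varrho)\ne(2,0)$. Choose $0<\eta'<\kappa$ with $C\eta'^{\,\theta}\le1/2$. By dominated convergence, $P(1\le|\mathcal D|\le\eta'n)\to0$. Hence $P(\mathcal D\ne\emptyset)\to0$. ∎

### A.5. Proof of Theorem 3

Clearly $\operatorname{rank}\mathbf B\le\min\{n,K(J_n+\varrho+1)\}$. For the lower bound, let $\mathbf B^\omega$ have rows $\sum_k\omega_{ik}b_k(Z_{ik})$, where the weights are independent of the data and of each other and are uniform on $[1,2]$.

Join each observation to the $K$ knot intervals that contain its coordinates. In this bipartite graph the observations have degree $K$. The interval degrees are either all at least $K$ or all at most $K$. Hall's theorem therefore gives a matching of size $\min\{n,K(J_n+1)\}$.

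If the weights are replaced by the indicators of this matching, the nonzero rows form a block diagonal matrix with at most one point per interval. By the Schoenberg–Whitney theorem, these rows are independent. Some minor of that size is thus a nonzero polynomial in the weights, and

$$\operatorname{rank}\mathbf B^\omega\ge\min\{n,K(J_n+1)\}\quad\text{almost surely.}$$

It remains to show that $E|\operatorname{rank}\mathbf B-\operatorname{rank}\mathbf B^\omega|=o(n)$.

Fix $\eta>0$. By continuity, there is an $R$-step function $0\le f_0\le f$ with integral at least $1-\eta$. Independently mark observation $i$ as *regular* with probability $f_0(\boldsymbol Z_i)/f(\boldsymbol Z_i)$. Condition on the marks and on the grid boxes of the regular observations. The coordinates of the regular observations are then independent and uniform on their grid intervals.

A *class* consists of the $k$th coordinates of regular observations that fall in a given grid interval. Permuting values within a class preserves the conditional law and leaves the knots unchanged.

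Put $L=\lceil\sqrt n\rceil$. With probability tending to one, each class of positive $f_0$-mass has at least $L$ members. Reserve the first $L$ in each such class. Delete the irregular rows and all rows with a reserved coordinate. For $0\le t\le L$, let $\mathcal P_t$ consist of the direct observations $b_k(z)$ at the first $t$ reserved values of every class.

Adjoin $\mathcal P_t$, and replace the remaining rows by their weighted versions one at a time. When row $i$ is replaced, let $W_{i,t}$ be the span of $\mathcal P_t$ and the other current rows. Write $v_k=b_k(Z_{ik})$. The rank can change only if, for some $k$,

$$v_k\notin W_{i,t}\quad\text{and}\quad v_k\in W_{i,t}+\operatorname{span}\{v_l:l\ne k\}. \tag{A.8}$$

For $t<L$, exchange each $Z_{il}$, $l\ne k$, with the $(t+1)$st reserved value of its class. This leaves $v_k$ and $W_{i,t}$ unchanged. So (A.8) has probability at most $P(v_k\in W_{i,t+1}\setminus W_{i,t})$. These probabilities sum over $t$ to at most one.

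For some $t$, the expected total change of rank is therefore at most $nK/L$. The deletions and $\mathcal P_t$ change each of the two ranks by at most $2KRL$ plus the number of irregular rows. Hence

$$\limsup n^{-1}E|\operatorname{rank}\mathbf B-\operatorname{rank}\mathbf B^\omega|\le2\eta .$$

Since $\eta$ is arbitrary, the theorem follows. ∎

### A.6. Proofs of Theorems 4 and 5

We may assume $r\le1/2$. Let $\mathbf g$, $\boldsymbol\Gamma$, $\widetilde{\mathbf X}$ and $\boldsymbol\varepsilon$ stack the sample values of $\sum_kg_k$, $\Gamma$, $\widetilde{\boldsymbol X}$ and $\varepsilon$. Matrix norms are Frobenius norms.

Approximate $g_k$ by $\sum_jg_k(t_j)B_j$, with $t_j$ in the support of $B_j$. The B-splines are nonnegative and sum to one. So the error on a knot interval is at most $Ch^r$, where $h$ is the total length of that interval and its $\varrho$ neighbors on each side.

For equally spaced knots, $h=O(1/n)$. For sample quantiles, each interval holds $O(1)$ observations and the values of $h$ have bounded sum, so Jensen's inequality applies. The same argument applies to $\Gamma_k$. In both settings,

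$$\|\mathbf M\mathbf g\|^2+\|\mathbf M\boldsymbol\Gamma\|^2=O(n^{1-2r})=o(\sqrt n). \tag{A.9}$$

Given the $\boldsymbol Z_i$, the matrix $\mathbf M$ is a fixed projection, and the rows of $\widetilde{\mathbf X}$ are independent and centered. By (C3), each entry of $\widetilde{\mathbf X}^{\mathrm T}\mathbf M\widetilde{\mathbf X}$ has conditional variance at most $C\operatorname{tr}\mathbf M^2\le Cn$. Also, $\widetilde{\mathbf X}^{\mathrm T}\mathbf M\mathbf g$ and $\widetilde{\mathbf X}^{\mathrm T}\mathbf M\boldsymbol\Gamma$ have conditional second moments bounded by $C$ times the left side of (A.9). Thus

$$\mathbf G=\sum_iM_{ii}\mathbf D(\boldsymbol Z_i)+O_P(\sqrt n),\qquad \mathbf X^{\mathrm T}\mathbf M\mathbf g=o_P(\sqrt n). \tag{A.10}$$

Since $M_{ii}\ge0$ and $\sum_iM_{ii}=m_n$, the eigenvalues of $\mathbf G/n$ lie between $c\nu+o_P(1)$ and $C\nu+o_P(1)$. If $\mathbf D$ is constant, $\mathbf G/n\to\nu\mathbf D$ in probability. This proves Theorem 4(b) and the existence claim in (a).

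Now let $\nu>0$. By (A.10),

$$\mathbf G^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=\mathbf G^{-1/2}\sum_i(\mathbf M\mathbf X)_i\,\varepsilon_i+o_P(1),$$

where $(\mathbf M\mathbf X)_i$ is the $i$th row written as a column. Given all covariates, the sum has independent centered terms and covariance $\sigma^2\mathbf G$.

Since $\sum_jM_{ij}^2\le1$, (C3) gives $E\|(\mathbf M\widetilde{\mathbf X})_i\|^4\le C$. With (A.9), this yields $\sum_i\|(\mathbf M\mathbf X)_i\|^4=O_P(n)$. Lyapunov's condition therefore holds in probability, and the limit is $N(\mathbf 0,\sigma^2\mathbf I)$. Finally,

$$(m_n-d)\widehat\sigma^2=\|\mathbf M(\mathbf g+\boldsymbol\varepsilon)\|^2-\|\mathbf G^{1/2}(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\|^2=\sigma^2m_n+O_P(\sqrt n).$$

So $\widehat\sigma$ is consistent, and Theorem 4 is proved.

For Theorem 5, the true submodel inherits (C1)–(C3), so Theorem 4 applies to the oracle estimator $\widehat{\boldsymbol\beta}^o$. Its free coordinates exceed $3.7\lambda_n$ in absolute value with probability tending to one. On that event, $\mathcal L$ agrees near $\widehat{\boldsymbol\beta}^o$, up to a constant, with the convex function

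$$\tfrac12\|\mathbf M(\mathbf Y-\mathbf X\boldsymbol\beta)\|^2+n\lambda_n\sum_{j:\beta_{0j}=0}|\beta_j| .$$

At $\widehat{\boldsymbol\beta}^o$, the gradient of the quadratic term is $\mathbf G(\widehat{\boldsymbol\beta}^o-\boldsymbol\beta_0)-\mathbf X^{\mathrm T}\mathbf M(\mathbf g+\boldsymbol\varepsilon)$. It vanishes in the free coordinates and is $O_P(\sqrt n)=o_P(n\lambda_n)$ in the others. Hence, with probability tending to one, zero is a subgradient there and $\widehat{\boldsymbol\beta}^o$ is a local minimizer of $\mathcal L$. ∎
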